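# Logics of unknown truths and false beliefs over non-iterative neighborhood classes: public announcements without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan axiomatized the logics of unknown truths and false beliefs over the neighborhood frame classes given by monotonicity, closure under intersections and presence of the unit. He added public announcements in the monotone case. We give strongly complete systems for every class defined by axioms without nested modalities. For each of the two logics, finitely many axioms suffice whenever the class is defined by Boolean closure conditions. We then remove monotonicity from the theorem on announcements, under intersection semantics. Over any class defined without nested modalities, a sound and complete static system becomes strongly complete once we add the four usual axioms, one further axiom, and one rule with a fresh variable. We determine exactly which of these classes have reduction axioms. Over the frames closed under intersections, the logic with announcements has no finite axiomatization by schemata and rules that are free of side conditions and preserve truth in models.

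**Keywords:** unknown truths, false beliefs, neighborhood semantics, non-iterative axioms, public announcements, intersection semantics, finite axiomatizability

## 1 Introduction

An agent can get a proposition $p$ wrong in two ways. It may hold without her knowing it, in which case it is an *unknown truth*, written $\bullet p$. Or she may believe it while it fails, in which case it is a *false belief*, written $Wp$. The first notion underlies Fitch's paradox and Moore sentences, and its metaphysical counterpart is accident.

The relational study of $\bullet$ goes back to Marcos [13] and Steinsvold [15], and that of $W$ to Steinsvold [16]. General methods for such defined modalities have recently been developed by Ding and Yang [1] and by Yago [18]. Their completeness results are directed at relational models.

Neighborhood semantics for the two operators is due to Gilbert and Venturi [8]. The work closest to ours is Fan's [2], later developed in [3]; our references are to [2]. Fan axiomatizes both languages over the eight classes determined by monotonicity $(m)$, closure under intersections $(c)$ and presence of the unit $(n)$. Two of the cases for $W$ are listed as a conjecture, and are derived in a footnote from [16]. He then shows that a system complete for the monotone frames remains complete when public announcements and reduction axioms are added. Announcements are interpreted by the intersection semantics of Ma and Sano [11]. Monotonicity is also assumed in the tableaux of [12] and in the dynamic logics of [4].

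We extend Fan's theorems from these classes to all non-iterative classes, monotone or not.

**Main Theorem.** Let $K$ be a class of neighborhood frames defined by $\Box$-formulas without nested modalities. Let $\mathcal L$ be $\mathcal L(\bullet)$, $\mathcal L(W)$ or $\mathcal L(\bullet,W)$, and interpret announcements by intersection semantics.

1. The system of Definition 5.1 is sound and strongly complete for $\mathcal L$ over $K$. For $\mathcal L(\bullet)$ and $\mathcal L(W)$, a finite system exists whenever $K$ is defined by closure axioms (Section 5.2), even infinitely many.
2. Every sound and complete static system for $K$ becomes sound and strongly complete for announcements when the four usual axioms, an axiom AB and a fresh-variable rule RB are added.
3. Announcements can be eliminated over $K$ if and only if $K$ validates the single formula in Theorem 3.1(ii).
4. For Fan's eight classes, the following table holds in each of the three languages. An *ordinary* system consists of valid schemata and of schematic rules that have no side conditions and preserve truth in each model of the class.

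| Frame classes | Announcements eliminable | Finite complete ordinary system | Finite complete system with RB |
|---|---|---|---|
| $(m),(mc),(mn),(mcn)$ | yes | yes | yes |
| all frames, $(n)$ | no | yes | yes |
| $(c),(cn)$ | no | no | yes |

Finiteness in (1) fails for a class defined by three non-iterative axioms. Statement (2) fails for $\mathcal L(\bullet)$ once $\Box p\to\Box\Box p$ is admitted.

The static language $\mathcal L(\bullet,W)$ is equivalent to $\mathcal L(\Box)$, and for it (1) is known. Lewis [10] proved weak completeness and the finite model property for non-iterative logics, and Surendonk [17] proved strong completeness; see also [6]. Our use of finite Boolean algebras and compactness follows these works. The additional task is to control whole intervals of sets, while the language may see only part of each neighborhood system.

Section 2 fixes the semantics, and Section 3 determines when announcements add expressivity. Section 4 gives two model constructions. Section 5 treats the static logics and Section 6 the logics with announcements. Section 7 lists open questions.

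## 2 Syntax and Semantics

Fix a countably infinite set of variables. An *atom* is a variable or $\top$. A *model* is a triple $M=(S,N,V)$, where $S\neq\emptyset$, $N:S\to\mathcal P(\mathcal P(S))$, and $V$ is a valuation. Its *frame* is $(S,N)$. We write $\varphi^M$ for the truth set of $\varphi$. The formula $\Box\varphi$ holds at $s$ when $\varphi^M\in N(s)$. The formulas $\bullet\varphi$ and $W\varphi$ mean $\varphi\wedge\neg\Box\varphi$ and $\neg\varphi\wedge\Box\varphi$.

We treat the three languages together. Put $u_s(X)=1$ if $s\in X$, and $u_s(X)=0$ otherwise. For a nonempty $J\subseteq\{0,1\}$, let
$$N_J(s)=\{X\in N(s):u_s(X)\in J\}.$$

**Definition 2.1.** Formulas are given by
$$\varphi::=p\mid\top\mid\neg\varphi\mid\varphi\wedge\varphi\mid B\varphi\mid[\varphi]\varphi .$$
Those without announcements are *static*. We abbreviate $\psi\wedge[\psi]\varphi$ as $\langle\psi\rangle\varphi$. For nonempty $D\subseteq S$, the model $M|D$ has domain $D$, the restricted valuation, and neighborhoods $N^D(s)=\{X\cap D:X\in N(s)\}$. The modal clauses are
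$$M,s\models B\varphi\iff\varphi^M\in N_J(s),$$
$$M,s\models[\psi]\varphi\iff s\notin\psi^M\ \text{ or }\ M|\psi^M,s\models\varphi .$$

The three choices of $J$ give the three languages. The last column defines a formula $J(\varphi)$, which says that the truth value of $\varphi$ lies in $J$.

| $J$ | Language | $B\varphi$ | $J(\varphi)$ |
|---|---|---|---|
| $\{1\}$ | $\mathcal L(\bullet)$ | $\varphi\wedge\neg\bullet\varphi$ | $\varphi$ |
| $\{0\}$ | $\mathcal L(W)$ | $W\varphi$ | $\neg\varphi$ |
| $\{0,1\}$ | $\mathcal L(\bullet,W)$ | $(\varphi\wedge\neg\bullet\varphi)\vee W\varphi$ | $\top$ |

Conversely, $\bullet\varphi$ is $\varphi\wedge\neg B\varphi$ if $1\in J$, and $W\varphi$ is $\neg\varphi\wedge B\varphi$ if $0\in J$. Taking $B$ as primitive is thus a matter of notation. To retain $\bullet$ as primitive, add the axioms $\bullet\varphi\leftrightarrow\varphi\wedge\neg B\varphi$ and $[\psi]\bullet\varphi\leftrightarrow[\psi](\varphi\wedge\neg B\varphi)$, and likewise for $W$.

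For $X\subseteq Y$, let $I(X,Y)=\{Z:X\subseteq Z\subseteq Y\}$. The sets whose intersection with $\psi^M$ is $(\langle\psi\rangle\varphi)^M$ form such an interval. Hence, for $s\in\psi^M$,
$$M,s\models[\psi]B\varphi\iff N_J(s)\text{ meets }I\big((\langle\psi\rangle\varphi)^M,([\psi]\varphi)^M\big).\tag{1}$$

The following usual axioms hold in all models. For the last one, note that $(M|D)|D_1=M|D_1$ when $D_1\subseteq D$.

- AP: $[\psi]p\leftrightarrow(\psi\to p)$, for atoms $p$.
- AN: $[\psi]\neg\varphi\leftrightarrow(\psi\to\neg[\psi]\varphi)$.
- AC: $[\psi](\varphi\wedge\chi)\leftrightarrow[\psi]\varphi\wedge[\psi]\chi$.
- AA: $[\psi][\chi]\varphi\leftrightarrow[\psi\wedge[\psi]\chi]\varphi$.

**Lemma 2.2.** Let $G$ be a set of formulas that contains the atoms and is closed under $\neg$ and $\wedge$. Suppose that $G$ contains the left side of an instance of these four axioms whenever it contains the right side. Suppose also that $\psi,[\psi]\varphi\in G$ implies $[\psi]B\varphi\in G$. Then $[\psi]\varphi\in G$ for all $\psi\in G$ and all $\varphi$. If moreover $G$ is closed under $B$, it contains every formula.

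*Proof.* Use induction on $\varphi$, for all $\psi\in G$ at once. If $\varphi=[\chi]\theta$, the hypothesis for $\chi$ gives $\psi\wedge[\psi]\chi\in G$, and the hypothesis for $\theta$ together with AA gives $[\psi]\varphi\in G$. The other cases are immediate. The last assertion follows by a second induction. ∎

A $\Box$-formula is *non-iterative* if no $\Box$ lies in the scope of another. Examples are
$$(m)\ \Box p\to\Box(p\vee q),\qquad(c)\ \Box p\wedge\Box q\to\Box(p\wedge q),\qquad(n)\ \Box\top,$$
$$(d)\ \Box p\to\neg\Box\neg p,\qquad(t)\ \Box p\to p.$$
Unless we say otherwise, $J$ is arbitrary, $\Sigma$ is a set of non-iterative formulas, and $K$ is the class of frames validating $\Sigma$.

**Definition 2.3.** A *local structure* $(A,u,N)$ consists of a Boolean algebra $A$, a homomorphism $u:A\to\{0,1\}$, and a set $N\subseteq A$. Under an assignment $v$ into $A$, a Boolean formula $\beta$ is true if $u(v(\beta))=1$, and $\Box\beta$ is true if $v(\beta)\in N$. The structure *satisfies* $\Sigma$ if all members of $\Sigma$ are true under all assignments. Put $N_J=N\cap u^{-1}[J]$. A triple $(A,u,E)$ is *realizable* if $E=N_J$ for some $(A,u,N)$ satisfying $\Sigma$.

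A frame belongs to $K$ exactly when each $(\mathcal P(S),u_s,N(s))$ satisfies $\Sigma$. The *pullback* of $(A,u,N)$ along a homomorphism $h:A_1\to A$ is $(A_1,u\circ h,h^{-1}[N])$.

**Fact 2.4.** Pullbacks preserve satisfaction of $\Sigma$, and hence realizability.

*Proof.* A formula is true in the pullback under $v$ iff it is true in the original under $h\circ v$. ∎

## 3 Expressivity

Monotonicity is sufficient for reduction axioms. The exact condition is the following one, which resembles Kuhn's axiom for noncontingency [9].

**Theorem 3.1.** The following are equivalent.

(i) Every formula is equivalent over $K$ to a static formula.

(ii) $K$ validates $q\wedge Bp\to B(q\wedge p)\vee B(q\to p)$.

(iii) $K$ validates the schema
$$\mathrm{Red}:\quad[\psi]B\varphi\leftrightarrow(\psi\to B\langle\psi\rangle\varphi\vee B[\psi]\varphi).$$

*Proof.* Assume (ii). Interpret $q$ as $\psi^M$ and $p$ as a witness for (1). Then (ii) says that one of the two endpoints of the interval is a witness. This gives (iii). For (iii)⇒(i), apply Lemma 2.2 to the set of formulas equivalent to static ones.

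Now suppose that (ii) fails at $(M,s)$. Let $S_0=\{0,1\}^2$, let $f:S\to S_0$ record the values of $p$ and $q$, and put $e=f(s)$. Let $P$ and $Q$ be the sets of pairs with first, respectively second, coordinate $1$. Put
$$X=P\cap Q,\qquad Y=P\cup(S_0\setminus Q),\qquad N_0=\{Z\subseteq S_0:f^{-1}[Z]\in N(s)\}.$$
Then $(\mathcal P(S_0),u_e,N_0)$ satisfies $\Sigma$. Moreover $e\in Q$, $u_e(P)\in J$, $P\in N_0$, and $X,Y\notin N_0$.

Let $A$ be the algebra of sets that do not split the two-element set $S_0\setminus Q$. Let $k:S_0\to S_0$ fix the points of $Q$ and send both remaining points to one of those two. Then $h(Z)=k^{-1}[Z]$ is a homomorphism into $A$ that fixes $A$, and $u_e\circ h=u_e$. For $t\neq e$, let $h_t(Z)$ be $S_0$ if $t\in Z$ and $\emptyset$ otherwise. Define
$$N_1(e)=N_0,\qquad N_2(e)=h^{-1}[N_0],\qquad N_1(t)=N_2(t)=h_t^{-1}[N_0]\quad(t\ne e).$$
Both frames are in $K$ by Fact 2.4. On both, interpret $p$ as $X$, $q$ as $Q$, and the other variables as $\emptyset$.

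The two interpretations of $B$ agree on $A$ and map $A$ into $A$. So the two models agree on all static formulas. By (1), $[q]Bp$ holds at $e$ in the first model, with witness $P$. It fails there in the second, because $h$ maps $I(X,Y)$ into $\{X,Y\}$. Thus (i) fails. ∎

**Corollary 3.2.** Announcements strictly increase the expressivity of each of the three languages over all frames, the $(n)$-frames, the $(c)$-frames and the $(cn)$-frames.

*Proof.* Give every point of $S_0$ the neighborhoods $P$ and $S_0$. This $(cn)$-frame refutes (ii) at any $e\in Q$ with $u_e(P)\in J$. ∎

## 4 Pullbacks and their applications

A canonical model initially specifies only definable neighborhoods. To satisfy $\Sigma$ we may have to add others, and by (1) announcements can detect these. The next lemma makes the additions undetectable.

**Lemma 4.1.** Let $A$ be a subalgebra of $\mathcal P(S)$, let $s\in S$, and let $E\subseteq A$. Suppose that $(A_0,u_s,E\cap A_0)$ is realizable for every finite subalgebra $A_0$ of $A$. Then there is $N\subseteq\mathcal P(S)$ such that $(\mathcal P(S),u_s,N)$ satisfies $\Sigma$ and, for all $X\subseteq Y$ in $A$,
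$$N_J\text{ meets }I(X,Y)\iff E\text{ meets }I(X,Y).$$

*Proof.* Regard the statements "$Z\in N$" as propositional letters. It suffices to satisfy the following requirements:

(a) each member of $\Sigma$, under each assignment into $\mathcal P(S)$;

(b) $Z\in N$, for each $Z\in E$;

(c) $Z\notin N$, whenever $u_s(Z)\in J$ and $Z$ lies in an interval $I(X,Y)$ that has endpoints in $A$ and misses $E$.

Each requirement involves finitely many letters. By compactness we need only satisfy finitely many requirements at a time. Take a finite subalgebra $A_0$ of $A$ containing the sets from (b) and the endpoints from (c) that are involved. Let $N_0$ realize $E\cap A_0$.

Choose a point in each minimal nonempty member of $A_0$, choosing $s$ in the one that contains it. Let $h(Z)$ be the union of the minimal members whose chosen point lies in $Z$. Then $h:\mathcal P(S)\to A_0$ is a homomorphism fixing $A_0$, and $u_s\circ h=u_s$.

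The family $h^{-1}[N_0]$ satisfies (a) by Fact 2.4, and it satisfies the chosen instances of (b). If $Z$ violated a chosen instance of (c), then $h(Z)$ would belong to $E\cap I(X,Y)$, which is empty. ∎

Pullbacks also extend Lewis's finite model property to announcements.

**Proposition 4.2.** If a formula with $n$ occurrences of subformulas is satisfiable over $K$, it is satisfiable on a frame in $K$ with at most $4^n$ states. Hence validity over $K$ is decidable when $\Sigma$ is finite.

*Proof.* Let $M$ satisfy the formula, and let $O$ be the set of occurrences. Each $o\in O$ is evaluated in a domain $D_o$ and has a truth set $T_o\subseteq D_o$. Each $D_o$ is either $S$ or another $T_{o'}$. Identify states that belong to the same sets $T_o$, and choose a representative $s_z$ of each class $z$. Let $\widehat S$ consist of the pairs $(z,\varepsilon)$ with $\varepsilon\in\{0,1\}^O$. For $X\subseteq S$ put $\widehat X=\{(z,\varepsilon):s_z\in X\}$, and interpret $p$ as $\widehat{V(p)}$.

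For an occurrence $o$ of the form $B\theta$, let $X_o$ be the truth set of its argument and let $Y_o=X_o\cup(S\setminus D_o)$. Fix $w=(z,\varepsilon)$. For each such $o$, choose $Z_o\in N(s_z)\cap I(X_o,Y_o)$ if there is one. Let $g_w:S\to\widehat S$ send $t$ to its class, paired with the result of flipping those coordinates $o$ of $\varepsilon$ for which $Z_o$ separates $t$ from $s_z$. Put
$$\widehat N(w)=\{Z\subseteq\widehat S:g_w^{-1}[Z]\in N(s_z)\}.$$
Since $g_w(s_z)=w$, this frame is in $K$ by Fact 2.4.

We have $g_w^{-1}[\widehat X]=X$ for every union $X$ of classes. So if $\widehat N(w)$ meets $I(\widehat{X_o},\widehat{Y_o})$, then $N(s_z)$ meets $I(X_o,Y_o)$. Conversely, $Z_o=g_w^{-1}[Z]$ for a set $Z$ defined by coordinate $o$. Then $\widehat{X_o}\cup(Z\cap\widehat{Y_o})$ also has preimage $Z_o$, and so belongs to $\widehat N(w)$.

Induction on occurrences now shows that $o$, evaluated in $\widehat{D_o}$, has truth set $\widehat{T_o}$. ∎

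## 5 Axiomatizations

A *static system* consists of the tautologies, all substitution instances of some static axioms, modus ponens, and the rule RE: from $\varphi\leftrightarrow\psi$ infer $B\varphi\leftrightarrow B\psi$. In any system, a set is *consistent* if no conjunction of finitely many of its members is refutable. *Strong completeness* means that every consistent set is satisfiable.

### 5.1 Arbitrary non-iterative classes

Let $F_n$ be the free Boolean algebra on $p_1,\dots,p_n$. We identify its elements with fixed Boolean formulas.

**Definition 5.1.** For a local structure $(F_n,u,E)$, put
$$\Delta(u,E)=\bigwedge_{u(x)=1}x\ \wedge\bigwedge_{x\in E}Bx\ \wedge\bigwedge_{x\notin E}\neg Bx .$$
The static system $\Lambda_\Sigma$ has the axioms $\neg\Delta(u,E)$ for all unrealizable $(F_n,u,E)$. A static system is *adequate* if it is sound for $K$ and proves these axioms.

For finite $\Sigma$ this set of axioms is decidable. If $\Delta(u,E)$ holds at a state of a model on a frame in $K$, then $(F_n,u,E)$ is realizable, by pulling back along the valuation. So $\Lambda_\Sigma$ is adequate, as is every static system that proves exactly the static validities of $K$.

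**Lemma 5.2.** Consider an adequate system, or an extension to announcements that retains all instances of its axioms and rules. Let $S\ne\emptyset$ be a family of maximal consistent sets such that each consistent formula belongs to one of them. Put
$$|\varphi|=\{s\in S:\varphi\in s\},\qquad A=\{|\varphi|:\varphi\text{ a formula}\},\qquad E_s=\{|\varphi|:B\varphi\in s\}.$$
Then $|\varphi|\in E_s$ iff $B\varphi\in s$. Moreover, there is a frame $(S,N)\in K$ such that $N_J(s)$ and $E_s$ meet the same intervals with endpoints in $A$, for every $s$.

*Proof.* If $|\varphi|=|\psi|$, then $\varphi\leftrightarrow\psi$ is provable. So the first assertion follows by RE.

Let $A_0=\{|\varphi_1|,\dots,|\varphi_n|\}$ be a finite subalgebra, and let $h:F_n\to A_0$ send $p_i$ to $|\varphi_i|$. The formula $\Delta(u_s\circ h,h^{-1}[E_s])$, with $\varphi_i$ substituted for $p_i$, belongs to $s$. By adequacy, $(F_n,u_s\circ h,h^{-1}[E_s])$ is realizable.

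The surjection $h$ has a homomorphic right inverse, since, dually, an injection between nonempty finite sets has a left inverse. Pulling back along it shows that $(A_0,u_s,E_s\cap A_0)$ is realizable. Now apply Lemma 4.1 at each $s$. ∎

**Theorem 5.3.** Every adequate system is strongly complete for $K$ in the static language.

*Proof.* Apply Lemma 5.2 to the family of all maximal consistent sets, and put $V(p)=|p|$. The interval $I(|\varphi|,|\varphi|)$ shows that $|\varphi|\in N_J(s)$ iff $B\varphi\in s$. By induction, $\varphi^M=|\varphi|$. ∎

For $J=\{0,1\}$, the axioms $\Sigma$ themselves are adequate. Indeed, an unrealizable $(F_n,u,E)$ then falsifies a member of $\Sigma$ under some assignment, and the corresponding instance refutes $\Delta(u,E)$. This case of Theorem 5.3 is Surendonk's theorem.

### 5.2 Classes defined by closure axioms

A *closure axiom* has one of the forms
$$\pi\wedge\Box p_1\wedge\dots\wedge\Box p_n\to\Box\beta,\qquad\pi\wedge\Box p_1\wedge\dots\wedge\Box p_n\to\bot.$$
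Here $n\ge0$, the $p_i$ are distinct variables, and $\pi,\beta$ are Boolean formulas that may contain further variables. This covers $(m)$, $(c)$, $(n)$, $(t)$, the negative supplementation of [8], and closure of $N(s)$ under any Boolean operation.

We use Post's theorem [14]: every set of Boolean functions of positive arity that contains the projections and is closed under composition is finitely generated.

**Theorem 5.4.** If $\Sigma$ is any set of closure axioms, then $\mathcal L(\bullet)$ and $\mathcal L(W)$ each have a sound and strongly complete static system for $K$ with finitely many axioms.

*Proof.* Replace every neighborhood by its complement. This maps $K$ onto another class defined by closure axioms: change each $\Box\beta$ to $\Box\neg\beta$, and then substitute $\neg p_i$ for $p_i$. It also turns $W\varphi$ into $B\neg\varphi$ with $J=\{1\}$. So we may assume $J=\{1\}$. We may also assume $K\neq\emptyset$, since otherwise the axiom $\bot$ suffices.

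Consider Boolean functions $g(\bar x;\bar y)$ with two lists of arguments, either of which may be empty. Call $g$ *safe* if $g(\bar1;\bar1)=1$ and $K$ validates
$$C_g:\quad\bigwedge_iBx_i\wedge\bigwedge_jy_j\to Bg(\bar x;\bar y).$$
Let $\Lambda$ have the axiom $Bp\to p$, the axioms $C_g$ for all safe $g$, and also $\neg Bp$ if this is valid on $K$.

*Step 1: $\Lambda$ is adequate.* Suppose that $\Delta(u,E)$ is consistent, where $E\subseteq F_n$. Let $\bar e$ list $E$, and let $\bar d$ list $u^{-1}(1)$. Consistency implies that $E\subseteq u^{-1}(1)$ and that $g(\bar e;\bar d)\in E$ for every safe $g$. It also implies that $E=\emptyset$ if $\neg Bp$ is valid.

Let $F$ be free on lists $\bar x,\bar y$ of the same lengths as $\bar e,\bar d$. Let $h:F\to F_n$ send $\bar x,\bar y$ to $\bar e,\bar d$. It is surjective, and $u\circ h$ is evaluation at $(\bar1;\bar1)$.

Consider all frames in $K$, states $s$, and homomorphisms $v:F\to\mathcal P(S)$ such that
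$$s\in v(x_i)\in N(s)\quad\text{and}\quad s\in v(y_j)\qquad\text{for all }i,j.$$
There is at least one such choice, since $K\ne\emptyset$ and $Bp$ is satisfiable if $E\neq\emptyset$. Let $G$ be the intersection of the resulting families $v^{-1}[N(s)]$. Closure axioms are Horn conditions, so $(F,u\circ h,G)$ satisfies $\Sigma$ by Fact 2.4.

The structure $(F_n,u,h[G])$ also satisfies $\Sigma$. Indeed, the boxed premises of a closure axiom are distinct variables. So an assignment satisfying its antecedent lifts along $h$ to one satisfying the antecedent in $F$, and the conclusion descends.

Since each $x_i$ belongs to $G$, we have $E\subseteq h[G]$. Conversely, if $g\in G$ and $u(h(g))=1$, then $g$ is safe, so $h(g)\in E$. Thus $h[G]$ realizes $E$.

*Step 2: finitely many $C_g$ suffice.* Suppose that $g,g_1,\dots,g_m$ are safe, and that $h_1,\dots,h_l$ are arbitrary Boolean functions with value $1$ at $(\bar1;\bar1)$. Using $Bp\to p$ and RE, the axiom for the *composite*
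$$g(g_1,\dots,g_m;h_1,\dots,h_l)$$
is derivable from those for $g,g_1,\dots,g_m$. In particular the composite is safe. The projections $x_i$ are safe as well.

Call $g'$ a *selection* of $g$ if $g'(\bar1;\bar1)=1$ and each value $g'(\bar a;\bar b')$ equals $g(\bar a;\bar b)$ for some $\bar b$. A selection of a safe function is safe: choose $\bar b$ as a function of $(\bar a,\bar b')$, taking $\bar b=\bar1$ at $(\bar1,\bar1)$, and compose.

By Post's theorem, finitely many functions generate the safe functions with nonempty $\bar x$ and empty $\bar y$. Add to them those of the following that are safe, where $x,x'$ belong to the first list and $y$ to the second:
$$1,\qquad y,\qquad x\wedge y,\qquad x\wedge(x'\vee y),\qquad x'\vee(x\wedge y).$$
We show that this finite set generates every safe $g$ by composition.

Suppose first that $\bar x$ is empty. If $g$ is constant, then $1$ is safe. Otherwise $y$ is a selection of $g$. In either case $g$ is a composite of that function.

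Now let $\bar x$ be nonempty, and put $g^+=\max_{\bar y}g$ and $g^-=\min_{\bar y}g$. The function $g^+$ is a selection of $g$.

*Case 1: $g(\bar1;\bar y)$ is not constant.* Identify all the $x_i$, and select a function $v(x;y)$ with $v(1;y)=y$ and $v(0;y)$ constant. Then $v$ is $x\wedge y$ or $x\to y$. In the latter case, $v(v(x;1);x\wedge y)=x\wedge y$. So $x\wedge y$ is safe, and $g=g^+\wedge g$ is a composite of it and $g^+$.

*Case 2: $g(\bar1;\bar y)$ is constantly $1$.* Then $g^-$ is also a selection. If $g^-=g^+$, we are done. Otherwise $g(\bar a;\bar y)$ is nonconstant for some $\bar a$. Replace $x_i$ by $x$ if $a_i=1$, and by $x'$ if $a_i=0$. Then select $v(x,x';y)$ such that $v(1,1;y)=1$, $v(1,0;y)=y$, and both $v(0,0;y)$ and $v(0,1;y)$ are constant.

If $v(0,0;y)=0$, then $v$ is one of the last two listed functions. If $v(0,0;y)=1$, then
$$v(v(x,x;y),x';x\wedge y)=x'\vee(x\wedge y).$$
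So one of those two functions is safe. Since
$$g=g^+\wedge(g^-\vee g)=g^-\vee(g^+\wedge g),$$
the function $g$ is a composite of it, $g^+$ and $g^-$.

Theorem 5.3 completes the proof. ∎

Finiteness does not extend to all finite sets of non-iterative axioms.

**Proposition 5.5.** Let $\Sigma$ consist of
$$\neg p\wedge\Box p\to\Box\neg p,\qquad p\wedge q\wedge\Box p\wedge\Box q\to\Box(p\vee q),\qquad\neg\Box\top .$$
No static system for $\mathcal L(W)$ with finitely many axioms is sound and complete for $K$.

*Proof.* Suppose that each axiom of a sound system has at most $k$ variables, and take $n>2^{2^{k+1}}$. The formula
$$\neg\big(Wp_1\wedge\dots\wedge Wp_{n-1}\wedge W(p_n\wedge\neg(p_1\wedge\dots\wedge p_{n-1}))\big)$$
is valid on $K$. Otherwise the complements of the $n$ arguments would be neighborhoods containing the current state, with union $S$.

Take the frame on $\{0,\dots,n\}$ where $0$ has the neighborhoods $X_i=\{1,\dots,n\}\setminus\{i\}$, for $1\le i\le n$, and the other states have none. The formula fails at $0$ when $V(p_i)=X_i$.

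Under any valuation, the truth sets of the subformulas of an axiom lie in an algebra generated by $\{0\}$ and $k$ further sets. Some $X_i$ is outside this algebra. Delete $X_i$ from $N(0)$, and add all sets that contain $0$ and omit $i$. The new frame is in $K$, and these truth sets are unchanged. So the original frame validates every axiom, and hence every theorem. ∎

## 6 Adding public announcements

### 6.1 A general completeness theorem

Write $\varphi^\psi_\chi$ for $\langle\psi\rangle\varphi\vee(\neg\psi\wedge\chi)$. As the truth set of $\chi$ varies, that of $\varphi^\psi_\chi$ runs through the interval in (1).

**Definition 6.1.** Given a static system $\Lambda$, let $\Lambda^{[\cdot]}$ consist of its axiom schemata and rules in the full language, the axioms AP, AN, AC, AA, and
$$\mathrm{AB}:\ (\psi\to B\varphi^\psi_\chi)\to[\psi]B\varphi,\qquad\qquad\mathrm{RB}:\ \frac{(\psi\to B\varphi^\psi_p)\to\delta}{[\psi]B\varphi\to\delta}.$$
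In RB, the variable $p$ must not occur in $\psi$, $\varphi$ or $\delta$.

Rules with such a proviso are familiar from Gabbay [7]. We use ours to supply Henkin witnesses.

**Theorem 6.2.** If $\Lambda$ is a sound and complete static system for the non-iterative class $K$, then $\Lambda^{[\cdot]}$ is sound and strongly complete for $K$.

*Proof.* Static axioms are valid on the frames in $K$, so their instances with announcements are valid too. AB is valid by (1). For RB, suppose that $[\psi]B\varphi\wedge\neg\delta$ holds at $s$. If $\psi$ fails at $s$, the premise already fails there. Otherwise reinterpret $p$ as a witness for (1). By the proviso, this falsifies the premise at $s$ on the same frame.

For completeness, call a maximal consistent set $s$ *witnessed* if, whenever $[\psi]B\varphi\in s$, there is a $\chi$ with $(\psi\to B\varphi^\psi_\chi)\in s$.

Every consistent set that omits infinitely many variables has a witnessed extension. To see this, enumerate the pairs $(\psi,\varphi)$ and successively add
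$$[\psi]B\varphi\to(\psi\to B\varphi^\psi_p),$$
where $p$ occurs neither in $\psi,\varphi$ nor in the set constructed so far. Suppose that an addition destroys consistency. Then, for a conjunction $\gamma$ of earlier formulas, both $\gamma\to[\psi]B\varphi$ and $(\psi\to B\varphi^\psi_p)\to\neg\gamma$ are provable. By RB, so is $\neg\gamma$, a contradiction. Lindenbaum's lemma now gives the extension.

Let $\Gamma$ be consistent. The theorems are closed under permutations of variables, so renaming $p_i$ as $p_{2i}$ preserves consistency. We may therefore assume that $\Gamma$ omits infinitely many variables. Apply Lemma 5.2 to the family $S$ of witnessed sets, and put $V(p)=|p|$.

Let $G=\{\varphi:\varphi^M=|\varphi|\}$. It is closed under $B$ as in Theorem 5.3. The only condition of Lemma 2.2 that needs an argument is the one for $[\psi]B\varphi$. So assume $\psi,[\psi]\varphi\in G$.

If $\psi\notin s$, then $[\psi]B\varphi$ is true at $s$, and it belongs to $s$ by AB. Suppose $\psi\in s$. The interval $I$ in (1) has endpoints in $A$, and its members in $A$ are exactly the sets $|\varphi^\psi_\chi|$. Hence
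$$\begin{aligned}[\psi]B\varphi\in s&\iff B\varphi^\psi_\chi\in s\text{ for some }\chi&&\text{(AB and witnesses)}\\&\iff E_s\text{ meets }I\\&\iff N_J(s)\text{ meets }I&&\text{(Lemma 5.2)}\\&\iff M,s\models[\psi]B\varphi&&\text{(by (1)).}\end{aligned}$$
Thus $G$ contains every formula, and $\Gamma$ holds at each of its witnessed extensions. ∎

When the conditions of Theorem 3.1 hold, Red can replace AB and RB. Indeed, Lemma 2.2 then makes every formula provably equivalent to a static one, and Theorem 5.3 applies. On monotone frames, the disjunct $B\langle\psi\rangle\varphi$ of Red is redundant, and we recover Fan's reduction.

We next consider the iterative axioms
$$(4)\ \Box p\to\Box\Box p,\qquad(5)\ \neg\Box p\to\Box\neg\Box p,\qquad(b)\ p\to\Box\neg\Box\neg p.$$

**Proposition 6.3.** Let $J=\{0,1\}$. Let the axioms of $\Lambda$ be chosen from $(c),(n),(d),(t),(4),(5),(b)$, with $(n)$ included if $(5)$ or $(b)$ is. Then $\Lambda^{[\cdot]}$ is sound and strongly complete for the frames validating these axioms.

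*Proof.* Repeat the proof of Theorem 6.2 with $N(s)=E_s$. It remains to check that this frame validates the chosen axioms. They hold under assignments into $A$, because their instances belong to every $s$. A set outside $A$ is nowhere a neighborhood, and neither is its complement. For such a set, $(c),(d),(t),(4)$ hold vacuously, while the consequents of $(5)$ and $(b)$ reduce to $\Box\top$. ∎

For unknown truths alone, the static logic no longer determines the logic with announcements.

**Proposition 6.4.** Let $J=\{1\}$. The $(n)$-frames and the $(n4)$-frames have the same static validities, but different validities with announcements. Hence Theorem 6.2 fails for the $(n4)$-frames.

*Proof.* Given an $(n)$-model, put $i(X)=\{s\in X:X\in N(s)\}$. On $S\times\{0,1\}$, define
$$\Box'(X\times\{0,1\})=(i(X)\times\{0,1\})\cup((S\setminus X)\times\{0\}),$$
and let $\Box'Y=Y$ for every $Y$ not of the form $X\times\{0,1\}$. Declare $Y$ a neighborhood of $w$ when $w\in\Box'Y$. The whole domain is fixed by $\Box'$. For $X\ne S$, the displayed value is not of product form, and so is fixed too. Thus the frame has $(n)$ and $(4)$. On it, $B$ sends $X\times\{0,1\}$ to $i(X)\times\{0,1\}$. Lifting the valuation therefore preserves static truth.

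The formula $Bp\wedge q\to[p\wedge(q\leftrightarrow Bp)]Bq$ is valid on $(4)$-frames, with $(\Box p)^M$ as a witness for (1). It fails at $s$ in the $(n)$-model on $S=\{s,t,r\}$ with $V(p)=\{s,t\}$, $V(q)=\{s\}$, $N(s)=\{V(p),S\}$, and $N(t)=N(r)=\{S\}$.

If $\Lambda$ axiomatizes the common static logic, then $\Lambda^{[\cdot]}$ is sound on $(n)$-frames. So it does not prove this formula. ∎

### 6.2 Systems without side conditions

A *schema* is built like a formula, but may contain metavariables. Each of these ranges either over all formulas or over all atoms. An *ordinary rule* for $K$ has finitely many schemata as premises and one as conclusion, and has no side condition. Each instance must preserve truth at all states in every model on a frame in $K$. Axioms count as rules without premises.

The four monotone classes have finite ordinary systems, by Section 5 and Red. For the other four classes, take propositional logic, AP, AN, AC, AA, the axioms
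$$\neg\psi\to[\psi]B\varphi,\qquad\langle\psi\rangle B\varphi\to J(\langle\psi\rangle\varphi),\qquad B\varphi\leftrightarrow[\top]B\varphi,$$
and, for each $n\in\Omega$, the rule
$$\mathrm R_n:\quad\frac{\langle\psi\rangle\varphi\to\bigwedge_{i=1}^n\langle\psi_i\rangle\varphi_i\qquad\quad\bigwedge_{i=1}^n[\psi_i]\varphi_i\to[\psi]\varphi}{\bigwedge_{i=1}^n\langle\psi_i\rangle B\varphi_i\wedge J(\langle\psi\rangle\varphi)\to[\psi]B\varphi}.$$

| Frame class | all frames | $(n)$ | $(c)$ | $(cn)$ |
|---|---|---|---|---|
| $\Omega$ | $\{1\}$ | $\{0,1\}$ | $\{1,2,\dots\}$ | $\{0,1,2,\dots\}$ |

**Theorem 6.5.** Each of these four systems is ordinary and strongly complete for its class.

*Proof.* The axioms are valid. For $\mathrm R_n$, intersect witnesses for the formulas $\langle\psi_i\rangle B\varphi_i$, reading the empty intersection as $S$. The result is a neighborhood, and the premises place it in the interval of (1).

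For completeness, take as states the pairs $(s,\varepsilon)$ with $s$ maximal consistent and $\varepsilon\in\{0,1\}$. Put $|\varphi|=\{(s,\varepsilon):\varphi\in s\}$ and $V(p)=|p|$. Define
$$P_{\psi,\varphi}=\{(s,0):\langle\psi\rangle\varphi\in s\}\cup\{(s,1):[\psi]\varphi\in s\}.$$
Let $N(s,\varepsilon)$ consist of the sets $\bigcap_{i=1}^nP_{\psi_i,\varphi_i}$ such that $n\in\Omega$ and $\langle\psi_i\rangle B\varphi_i\in s$ for all $i$. This frame belongs to the required class.

Apply Lemma 2.2 to $G=\{\varphi:\varphi^M=|\varphi|\}$. Assume $\psi,[\psi]\varphi\in G$. The first new axiom handles states with $\psi\notin s$, so let $\psi\in s$.

If $[\psi]B\varphi\in s$, then $P_{\psi,\varphi}$ is a witness for (1), by the second new axiom. Conversely, let $\bigcap_iP_{\psi_i,\varphi_i}$ be a witness. Then $J(\langle\psi\rangle\varphi)\in s$, and
$$|\langle\psi\rangle\varphi|\subseteq\bigcap_iP_{\psi_i,\varphi_i}\subseteq|[\psi]\varphi|.$$
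The first inclusion, read at $\varepsilon=0$, shows that the first premise of $\mathrm R_n$ is provable. The second, read at $\varepsilon=1$, does the same for the second premise. So $[\psi]B\varphi\in s$.

Finally, the first assertion of Lemma 2.2 gives $[\top]B\varphi\in G$. By the third new axiom, $B\varphi\in G$. ∎

### 6.3 Closure under intersections

The last two of these systems cannot be made finite.

**Theorem 6.6.** For each $J$, no finite set of ordinary rules derives all validities with announcements over the $(c)$-frames, or over the $(cn)$-frames. This remains true if announcement necessitation and replacement of equivalents are added.

A formula substituted for a metavariable may change its truth value when the domain shrinks. We first show that every such behavior can be simulated in a $(cn)$-model. The idea of reading metavariables as domain-dependent propositions comes from Holliday, Hoshi and Icard [5]. Fix $j\in J$.

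**Lemma 6.7.** Let $M=(S,N,V)$ be a finite $(cn)$-model, and fix finitely many variables. For $X\subseteq S$, put $\widehat X=X\times\{0,1\}^S$. There is a $(cn)$-model $\widehat M$ on $\widehat S$ with the following properties.

(a) Each fixed variable $p$ has truth set $\widehat{V(p)}$.

(b) For $T\subseteq D\subseteq S$ and $t\in D$, the set $\widehat T$ is a neighborhood of $(t,\varepsilon)$ in $\widehat M|\widehat D$ iff $T\in N^D(t)$.

(c) Whenever $\tau$ assigns a subset $\tau(D)\subseteq D$ to each nonempty $D\subseteq S$, a single formula has truth set $\widehat{\tau(D)}$ in $\widehat M|\widehat D$ for all such $D$.

*Proof.* For $r\in S$, let $G_r=\{(t,\varepsilon):\varepsilon(r)=1\}$, and let $Q_r$ be the symmetric difference of $G_r$ and $\widehat{\{r\}}$. For $w=(t,\varepsilon)$, let $Q_r^w$ be whichever of $Q_r$ and its complement has value $j$ at $w$. The neighborhoods of $w$ are the sets
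$$\widehat X\cap\bigcap_{r\in R}Q_r^w\qquad(X\in N(t),\ R\subseteq S).\tag{2}$$
They satisfy $(c)$ and $(n)$. Interpret the fixed variables as in (a). Interpret new variables $n_r$ and $g_r$ as $\widehat{\{r\}}$ and $G_r$.

Over each point of $X$, the set (2) is a subcube of $\{0,1\}^S$ whose fixed coordinates are exactly $R$. So its intersection with $\widehat D$ has the form $\widehat T$ only if $R=\emptyset$ or $X\cap D=\emptyset$. In both cases $T=X\cap D$. This proves (b).

Put $e_r=\neg n_r\wedge(Bg_r\vee B\neg g_r)$. We claim that $e_r$ holds at $w=(t,\varepsilon)$ in $\widehat M|\widehat D$ iff $r\notin D$. If $r\notin D$, then $Q_r^w$ agrees on $\widehat D$ with $G_r$ or its complement, so $e_r$ holds. If $r=t$, the first conjunct fails.

Suppose $r\in D\setminus\{t\}$. A set (2) that agrees on $\widehat D$ with $G_r$ or its complement must have $D\subseteq X$ and $R=\{r\}$. But $Q_r^w$ fixes coordinate $r$ differently over $t$ and over $r$. So there is no such set, and $e_r$ fails.

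Consequently $\eta_D=\bigwedge_{r\notin D}e_r\wedge\bigwedge_{r\in D}\neg e_r$ holds at a state of $\widehat M|\widehat{D_1}$ iff $D_1=D$. The formula $\bigvee_D(\eta_D\wedge\bigvee_{r\in\tau(D)}n_r)$ proves (c). ∎

*Proof of Theorem 6.6.* Let $k$ bound the total number of occurrences of $B$ in the schemata of any one rule. Choose $n>\max(k,1)$. We construct a model in which all theorems are true, but a validity of the $(c)$-frames fails.

*Step 1: the model.* The states of $M$ are $s$, $a$, and $b_i,b_i',c_i,d_i,d_i',z_i$ for $1\le i\le n$. They are partitioned into the *cells*
$$\{s\},\qquad H=\{a\}\cup\{b_i,b_i':1\le i\le n\},\qquad C=\{c_1,\dots,c_n\},\qquad\{d_i,d_i'\},\qquad\{z_i\}.$$
Each cell is the truth set of one variable, and all other variables are false everywhere. For a union $X$ of cells, let $\overline X$ be the disjunction of the corresponding variables. For a cell $X$, put $X^*=X$ if $j=1$, and $X^*=\emptyset$ if $j=0$. Define
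$$U=H\cup\bigcup_i\{d_i,d_i'\},\qquad Z_i=C^*\cup U\cup\{z_i\},$$
$$Y_i^0=\emptyset,\qquad Y_i^1=\{b_i'\},\qquad Y_i^2=\{b_i,b_i',d_i'\}.$$
For $f\in\{0,1,2\}^n$, put
$$X_f=\{s\}^*\cup\{a\}\cup\bigcup_iY_i^{f(i)}.$$
Note that $X_f\cap X_g=X_{\min(f,g)}$. Every state has the whole domain $S$ as a neighborhood. The other neighborhoods are as follows.

| State | Further neighborhoods |
|---|---|
| $s$ | all sets omitting $a$, and all $X_f$ with $f\neq(0,\dots,0)$ |
| $a$ | $H^*$ |
| $b_i,b_i'$ | $H^*$ and $H^*\cup\{c_i\}$ |
| $c_i$ | $Z_i$, and all $X$ with $U\not\subseteq X$ |
| $d_i,d_i',z_i$ | none |

At every state other than $s$, the neighborhoods are closed under intersections.

*Step 2: a validity that fails in $M$.* Put
$$\kappa=\overline{\{s\}\cup H},\qquad\rho_i=\overline{\{d_i,d_i'\}}\vee B\overline{Z_i},\qquad\psi_i=\kappa\vee\rho_i\vee\bigwedge_l\neg\rho_l,$$
$$\varphi=\overline{\{s\}^*}\vee\big(\overline H\wedge\neg B\,\overline{H^*\cup C}\big),\qquad\theta=\bigwedge_i\langle\psi_i\rangle B\varphi\to B\bigwedge_i\langle\psi_i\rangle\varphi .$$

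The formula $\theta$ is valid on $(c)$-frames. To see this, let $P_i$ be a witness for $\langle\psi_i\rangle B\varphi$ at some state. Then $P=\bigcap_iP_i$ is a neighborhood whose value at that state lies in $J$, and $P$ includes the truth set of $\bigwedge_i\langle\psi_i\rangle\varphi$.

Conversely, let $t\in P$. Since $\bigvee_i\psi_i$ is a tautology, $t$ satisfies some $\psi_i$, and hence $\langle\psi_i\rangle\varphi$. Since $\varphi$ implies the Boolean formula $\kappa$, the state $t$ satisfies $\kappa$. So it satisfies every $\psi_l$, and hence every $\langle\psi_l\rangle\varphi$.

In $M$ we have $\rho_i^M=\{d_i,d_i',c_i\}$, and so
$$\psi_i^M=S\setminus\bigcup_{l\ne i}\{d_l,d_l',c_l\}.$$
In $M|\psi_i^M$, the states of $H$ satisfying $B\,\overline{H^*\cup C}$ are exactly $b_i$ and $b_i'$. The truth set of $\varphi$ there is therefore $\{s\}^*\cup(H\setminus\{b_i,b_i'\})$. This equals $X_f\cap\psi_i^M$, where $f(i)=0$ and all other values of $f$ are $2$. So the antecedent of $\theta$ holds at $s$. But $\bigwedge_i\langle\psi_i\rangle\varphi$ has truth set $X_{(0,\dots,0)}\notin N(s)$. Thus $\theta$ fails at $s$.

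*Step 3: small witnesses.* Call a neighborhood of $s$ *small* if it is $S$, or omits $a$, or is $X_f$ for some $f$ with at most one zero. Since $k<n$, an intersection of at most $k$ small sets belongs to $N(s)$. Call a nonempty set *definable* if it is a truth set in $M$.

*Claim.* Let $D$ be definable with $s\in D$, and let $T$ be a truth set in $M|D$. If $T\in N^D(s)$, then $T=X\cap D$ for some small $X$.

If $a\notin D$, take $X=T$. So we may assume that $a\in D$ and $T=X_f\cap D$ with $f$ nonzero.

Call two states *twins* if they satisfy the same atoms and have the same neighborhoods. They remain twins in every restriction containing both. By induction, twins satisfy the same formulas. Since $f$ is nonzero, $X_f$ splits a twin pair $\{b_l,b_l'\}$ or $\{d_l,d_l'\}$. Neither $D$ nor $T$ splits this pair, so it is disjoint from $D$. Hence $U\not\subseteq D$. It follows that, in $M|D$ and its restrictions, each remaining $c_i$ has every subset of the domain as a neighborhood. So the remaining $c_i$ are all twins.

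Suppose that $b_i\in D$ and $C\cap D\ne\{c_i\}$. Consider the sets $D_1\subseteq D$ that contain $a$ and $b_i$ and satisfy $C\cap D_1\in\{\emptyset,C\cap D\}$. We show by induction on formulas that $a$ and $b_i$ agree in every such $M|D_1$.

- Atoms and Boolean connectives are immediate.
- An announcement holds at both states or at neither. If it holds at both, it leads to another such domain, because the remaining points of $C$ are twins.
- For $B$, the neighborhoods of the two states can differ only when $c_i\in D_1$, and only by the set $(H^*\cup\{c_i\})\cap D_1$. In that case $C\cap D_1$ contains another point. So this set splits twins and is not a truth set.

Since $a\in T$, we obtain $b_i\in T$, and so $f(i)=2$.

Thus $f(i)=0$ and $b_i\in D$ together imply $C\cap D=\{c_i\}$, which holds for at most one $i$. At every other zero $i$ of $f$, both $b_i$ and $b_i'$ lie outside $D$. Changing those zeros to $1$ leaves $X_f\cap D$ unchanged and gives a small set. This proves the claim.

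*Step 4: all theorems hold in $M$.* We show that each given rule preserves truth in $M|D_0$, for every definable $D_0$.

Fix an instance of a rule, evaluated in $M|D_0$. Each occurrence of $B$ in the underlying schemata is evaluated in a single definable domain $D$, unless its domain is empty. There its argument has a truth set $T$. Whenever $s\in D$ and $T\in N^D(s)$, choose a small witness by the claim. At most $k$ sets are chosen.

Let $N_0(s)$ consist of $S$ and the intersections of chosen sets, and put $N_0(t)=N(t)$ for $t\neq s$. Then $N_0$ satisfies $(c)$ and $(n)$, and $N_0(s)\subseteq N(s)$. So, for each of the pairs $(D,T)$ just considered and each $t\in D$,
$$T\in N_0^D(t)\iff T\in N^D(t).\tag{3}$$

Apply Lemma 6.7 to the $(cn)$-model $(S,N_0,V)|D_0$. Fix the variables that occur in the schemata or are substituted for atomic metavariables. Form a new instance of the same rule as follows. Keep the values of the atomic metavariables. Where a formula $\chi$ was substituted for any other metavariable, use instead the formula given by Lemma 6.7(c) for $\tau(D)=\chi^{M|D}$.

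By induction on the schemata, an occurrence that had domain $D$ and truth set $T$ in the old instance has domain $\widehat D$ and truth set $\widehat T$ in the new one. The base cases are parts (a) and (c) of the lemma. The case of $B$ follows from (3) and part (b). The Boolean and announcement cases are immediate.

Suppose now that the old premises are true throughout $M|D_0$. Then the new premises are true throughout the $(cn)$-model $\widehat M$. Since the rule is ordinary, so is the new conclusion. Hence the old conclusion is true throughout $M|D_0$.

Announcements lead from definable domains to definable domains. So announcement necessitation and replacement of equivalents also preserve truth in all the models $M|D_0$. Every theorem is therefore true throughout $M$, and $\theta$ is not a theorem. ∎

This completes the proof of the Main Theorem. Part (1) is Theorems 5.3 and 5.4, part (2) is Theorem 6.2, and part (3) is Theorem 3.1. The table in (4) follows from these, Corollary 3.2, and Theorems 6.5 and 6.6.

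## 7 Conclusion and Future work

Over every non-iterative class, the logics of unknown truths and false beliefs have strongly complete systems, with and without announcements. Monotonicity is not needed for completeness, although dropping it can cost us reduction axioms. For the frames closed under intersections, it also costs us finite ordinary axiomatizations.

Three questions remain. Does Theorem 6.6 extend to schematic rules that preserve only validity on the class? Is it decidable which finite sets of non-iterative axioms give finitely axiomatizable logics of $\bullet$ or $W$? And how can $\mathcal L(\bullet)$ with announcements be axiomatized over the $(n4)$-frames, where Proposition 6.4 shows that new principles are needed?
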